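\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{url,hyperref}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\def\Pr{{\mathbb{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\rmech}{\mathcal{M}^{\mathrm{round}}}
\newcommand{\univ}{\mathcal{U}}
\newcommand{\quer}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\LB}{LB}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\vc}{vc}
\DeclareMathOperator{\EM}{EM}
\DeclareMathOperator{\Round}{Round}

\begin{document}
\title{An Efficient Private Mechanism for Small Databases in Every Norm}
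\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nikolov~\cite{Nik15} showed that any workload $\quer$ of linear queries,
on a database of at most $n$ elements of a universe $\univ$, can be
answered in polynomial time under approximate differential privacy, with
average error within a factor $\polylog(n,|\univ|)$ of the optimum. We
extend this guarantee to error measured in an \emph{arbitrary norm}, and
we strengthen the privacy to \emph{pure} differential privacy. Given an
oracle for the norm, our mechanism runs in polynomial time and is
$\eps$-differentially private. Its error is at most
$O(\log^2 n\,\log^4|\univ|)$ times that of the best
$(\eps,\delta)$-differentially private mechanism. This ratio does not
depend on the norm, the number of queries, or the privacy parameters. The
mechanism builds a sparse synthetic database by rounding a convex
relaxation one bit per record at a time. We analyze it using the
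Mendelson--Vershynin bound on Gaussian averages.
\end{abstract}

\section{Introduction}

A curator who publishes statistics about sensitive data has to give up
some accuracy in order to protect the people in the data. How much must be
given up depends on the statistics, on the amount of data, and on how
accuracy is measured. We ask whether one efficient algorithm can come
close to the best trade-off for every choice of these three. A database,
for us, is a multiset of at most $n$ records from a finite universe
$\univ$, and privacy has the following standard meaning.

\begin{definition}[\cite{DMNS}]
Call databases $D,D'$ \emph{neighboring} if one is obtained from the other
by inserting a record. A randomized algorithm $\mech$ is
\emph{$(\eps,\delta)$-differentially private} if
\[
\Pr[\mech(D)\in S]\le \exp(\eps)\,\Pr[\mech(D')\in S]+\delta
\]
holds for all neighboring $D,D'$ and all measurable sets $S$ of outputs.
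\end{definition}

When $\delta=0$ we speak of \emph{pure}, or $\eps$-differential, privacy,
and otherwise of \emph{approximate} privacy. A \emph{linear query} is a
function $q\colon\univ\to\R$, and its answer on $D$ is the sum of its
values on the records of $D$. A \emph{mechanism} is an algorithm that
estimates the answers to a set, or \emph{workload}, $\quer$ of such
queries.

For the hardest workloads of bounded queries the optimal error is
$\sqrt n$, up to logarithmic factors.\footnote{In this discussion $\eps$
is a constant.} The lower bound goes back to Dinur and Nissim~\cite{DN}.
Blum, Ligett, and Roth~\cite{BLR} showed that very large workloads can be
answered with nontrivial error, and Hardt and Rothblum~\cite{HR} reached
the square-root rate under approximate privacy. Under pure privacy this
rate was obtained by Nikolov~\cite{Nik23} for average error, and only
recently by Fitzsimons~\cite{Fit26} for worst-case error over the queries;
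see Zou~\cite{Zou26} for the question of attaining it in polynomial time.

Many workloads are far easier than the hardest ones, so it is natural to
compare a mechanism with $\opt(n,\quer)$, the least error that any
approximately private mechanism achieves for the given workload and
database size. Workload-by-workload guarantees originate with Hardt and
Talwar~\cite{HT}. For large databases, correlated Gaussian noise is nearly
optimal for both average and worst-case error~\cite{NTZ,ENU}. For small
databases, Nikolov, Talwar, and Zhang~\cite{NTZ} achieved average error
$\polylog(|\quer|,|\univ|)\cdot\opt(n,\quer)$ in polynomial time.
Nikolov~\cite{Nik15} removed the dependence on $|\quer|$, obtaining the
ratio $O((\log n)(\log 1/\delta)^{1/4}(\log|\univ|)^{1/4})$. Related
results are known when the target error is a constant fraction of
$n$~\cite{BBNS,Nik23}.

The mechanisms of~\cite{NTZ,Nik15} rely on least squares projection, and
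both papers leave worst-case error open. The closest later work is by
Nikolov, Tang, and Ullman~\cite{NTU}. For counting queries, even when they
arrive online, they achieve worst-case error about $(nh)^{1/3}$, where $h$
is a version of the hereditary discrepancy of the workload on sets of at
most $n$ elements. The lower bound is about $h$, and they point out that
no known mechanism approaches it, even offline.

We show that the guarantee of~\cite{Nik15} holds for every norm, and that
it does not need approximate privacy.

\begin{theorem}[Informal]\label{thm:informal}
For any workload $\quer$, any size bound $n$, and any norm on $\R^\quer$
given by an evaluation oracle, there is a mechanism that satisfies pure
differential privacy, runs in time polynomial in $n$, $|\univ|$ and
$|\quer|$, and has error $O(\log^2 n\,\log^4|\univ|)\cdot\opt(n,\quer)$.
Both errors are measured in the given norm, and the optimum is taken over
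all approximately private mechanisms.
\end{theorem}

The normalized $\ell_2$ norm gives the informal main theorem
of~\cite{Nik15}, now with pure privacy. The $\ell_\infty$ norm answers the
question about worst-case error from~\cite{NTZ,Nik15}, with a ratio that
is still independent of $|\quer|$. The theorem also covers all $\ell_p$
norms, the sum of the $k$ largest errors, and all Schatten norms for
matrix-valued queries. Moreover, the mechanism uses the workload only to
evaluate the norm of the answer vector of a signed histogram. It therefore
remains efficient for infinite workloads when this evaluation is
efficient. An example is worst-case error over all Lipschitz queries on a
finite metric space.

Two comments on the ratio are in order. For average error under
approximate privacy with moderate $\delta$, the exponents in~\cite{Nik15}
are smaller than ours, and we do not improve them. Also, some power of
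$\log|\univ|$ is necessary when a pure mechanism competes with approximate
ones. For point queries, the worst-case error is
$\Omega(\min\{n,\log|\univ|\})$ under pure privacy and $O(\log(n/\delta))$
under approximate privacy (see~\cite{Vadhan}).

\paragraph{Techniques.}
Like~\cite{BLR}, we look for a synthetic database of $k$ weighted records
using the exponential mechanism~\cite{MT}. As in the inverse sensitivity
mechanism~\cite{AD}, we score a candidate by how much the true database
must be changed before the candidate becomes accurate. With $k$ slightly
smaller than $n$, we can find a candidate that accounts for all but $n/2$
units of the database. We then repeat on the remainder, which never has to
be identified.

The main obstacle is that there are about $|\univ|^k$ candidates. Convex
scores allow the exponential mechanism to be run
efficiently~\cite{BST,HKM}, but its loss then grows with the dimension,
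and the natural relaxation has dimension $|\univ|$. Our main idea is to
name the records by binary strings and to choose one bit of all $k$
records at a time. We relax these $k$ bits to a point of $[0,1]^k$, and
score the point by its best fractional completion. This score is convex
and has sensitivity one, and its dimension is only $k$. We sample a point
privately, apply randomized rounding~\cite{RT}, and move to the next bit.

Each rounding step perturbs the solution by a sum of $k$ independent
vectors. The answers on this sum can have much larger norm than the
optimal error allows. We show, however, that their norm becomes small once
a part of small $\ell_1$ mass is removed from the sum, and our score
leaves such a part to later passes. The proof uses a theorem of Mendelson
and Vershynin~\cite{MV}, which sharpens results of Elton~\cite{Elton} and
Talagrand~\cite{Tal}. It takes the place that restricted invertibility has
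in~\cite{Nik15}.

\section{Preliminaries}

Throughout, $\|\cdot\|$ without a subscript is the norm on $\R^\quer$ in
which error is measured. It is accessed through an evaluation oracle. We
write $\one_e\in\R^\univ$ for the standard basis vector of $e\in\univ$,
and $B_1^\univ=\conv\{\pm\one_e:e\in\univ\}$ for the unit $\ell_1$ ball.
All constants hidden in $O(\cdot)$ are absolute.

\subsection{Histograms, the Query Matrix, and the Residual Distance}

The \emph{histogram} $x\in\R^\univ$ of a database lists the multiplicity
of each element. The \emph{query matrix} $A\in\R^{\quer\times\univ}$ has
entries $q(e)$, so the true answers are $Ax$. In~\cite{Nik15} every
$x\in nB_1^\univ$ counts as a database, and $x,x'$ are neighbors when
$\|x-x'\|_1\le1$. We prove our upper bound in this larger model, and our
lower bound using only nonnegative integer histograms. The results thus
hold under either convention.

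Let $\Delta\triangleq\max_e\|A\one_e\|$, so that $\|Az\|\le\Delta\|z\|_1$
for all $z$. We assume $\Delta>0$, as otherwise all answers are zero. For
$r\ge0$ and $z\in\R^\univ$, define the \emph{residual distance}
\[
d_r(z)\triangleq\min\{\|z-w\|_1:\ w\in\R^\univ,\ \|Aw\|\le r\}.
\]
This is the $\ell_1$ distance to a closed symmetric convex set. Hence
$d_r$ is convex, even, and $1$-Lipschitz with respect to $\ell_1$, and it
is nonincreasing in $r$. Homogeneity and the triangle inequality give, for
$c>0$,
\begin{equation}\label{eq:dist}
d_{cr}(cz)=c\,d_r(z),\qquad
d_{r+r'}(z+z')\le d_r(z)+d_{r'}(z'),\qquad
\|Az\|\le r+\Delta\, d_r(z).
\end{equation}

\subsection{Measures of Error and the $\ell_1$ Lower Bound}

We set
\[
\err(\mech,n,A)\triangleq\sup_x\bigl(\E\|Ax-\mech(A,x)\|^2\bigr)^{1/2},
\qquad
\opt_{\eps,\delta}(n,A)\triangleq\inf_\mech\err(\mech,n,A),
\]
where $x$ ranges over databases of size at most $n$, and $\mech$ over all
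$(\eps,\delta)$-differentially private mechanisms, efficient or not. For
$\|y\|=\|y\|_2/\sqrt{|\quer|}$ these are the quantities studied
in~\cite{Nik15}.

In place of the least singular value of a submatrix, we use its $\ell_1$
analogue. For nonempty $S\subseteq\univ$ and real $k\ge1$, let
\[
\lambda(S)\triangleq\min\{\|Av\|:\ \|v\|_1=1,\ v\text{ is supported on }S\},
\qquad
\LB(k,A)\triangleq\max_{1\le|S|\le k}|S|\,\lambda(S).
\]
Singletons show that $\LB(k,A)\ge\Delta$. Taking $v$ proportional to a
sign vector shows that $\LB(k,A)$ is at most the hereditary discrepancy of
$A$ in the given norm, over sets of at most $k$ columns. The next bound
follows from the usual reconstruction argument~\cite{DN,MN}.

\begin{lemma}\label{lm:lb}
Let $0<\eps\le1$ and $0\le\delta\le\eps/10$. If $\eps n\ge1$, then
$\opt_{\eps,\delta}(n,A)\ge\LB(\eps n,A)/(36\eps)$. If $\eps n<1$, then
$\opt_{\eps,\delta}(n,A)\ge n\Delta/18$.
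\end{lemma}
\begin{proof}
Fix a nonempty set $S$ and a positive integer $b\le1/\eps$ with
$b|S|\le n$. Run an $(\eps,\delta)$-differentially private mechanism on
$bz$, for a uniformly random $z\in\{0,1\}^S$, and call its output $Y$. Let
$\hat z\in\{0,1\}^S$ minimize $\|bA\hat z-Y\|$. Then
\[
b\,\lambda(S)\,\|z-\hat z\|_1\le\|bA(z-\hat z)\|\le2\|bAz-Y\|.
\]
Fix $e\in S$ and let $\pi_a=\Pr[\hat z_e\ne z_e\mid z_e=a]$. Applying the
privacy inequality $b$ times gives
\[
1-\pi_1\le\exp(b\eps)(\pi_0+b\delta)\le3\pi_0+0.3.
\]
So $(\pi_0+\pi_1)/2\ge1/9$, and $\E\|z-\hat z\|_1\ge|S|/9$. The error is
therefore at least $b|S|\lambda(S)/18$. For the first claim take
$b=\lfloor1/\eps\rfloor\ge1/(2\eps)$ and maximize over $|S|\le\eps n$. For
the second take $b=n$ and $|S|=1$.
\end{proof}

Thus, when $\eps n<1$, answering every query with zero is optimal up to a
constant. From now on we assume $0<\eps\le1$ and $\eps n\ge1$.

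\subsection{Composition and the Exponential Mechanism}

Our privacy analysis needs only basic composition.

\begin{lemma}[\cite{DMNS}]\label{lm:comp}
Suppose that an algorithm accesses the database only through at most $m$
adaptively chosen $\eps_0$-differentially private subroutines. Then it is
$m\eps_0$-differentially private.
\end{lemma}

Each of our subroutines is an exponential mechanism with a convex score on
a cube. To implement it we use the sampler of Applegate and Kannan, as
analyzed by Bassily, Smith, and Thakurta. Lipschitz constants of functions
on a cube will always refer to the $\ell_\infty$ norm.

\begin{theorem}[\cite{AK,BST}]\label{thm:sample}
Let $f\colon[0,1]^m\to\R$ be convex and $L$-Lipschitz, and let $\zeta>0$.
One can sample from a distribution whose density is everywhere within a
factor $\exp(\pm\zeta)$ of the density proportional to $\exp(-f)$, in time
polynomial in $m$, $L$ and $1/\zeta$. The sampler uses values of $f$ only
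to compute the transition probabilities of a Metropolis walk on a grid.
\end{theorem}

The following consequence is standard. We include a proof in order to fix
the constants and to account for inexact evaluations.

\begin{lemma}\label{lm:em}
Let $0<\eps_0\le1\le L$. Let $G\colon[0,1]^m\to\R$ be a convex
$L$-Lipschitz function that depends on the database, and suppose that each
value $G(s)$ changes by at most $1$ between neighboring databases. There
is an $\eps_0$-differentially private algorithm $\EM(G)$ whose output
$s\in[0,1]^m$ satisfies
\[
\Pr\bigl[G(s)>\min G+16k/\eps_0\bigr]\le2\exp(-k)
\qquad\text{for every }k\ge m.
\]
Its running time, the number of evaluations of $G$, and the number of bits
of precision they require, are polynomial in $m$, $L$ and $1/\eps_0$.
\end{lemma}
\begin{proof}
Divide the cube into $\lceil L\rceil^m$ equal subcubes. Consider first an
ideal algorithm, which draws $s$ with density proportional to
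$\exp(-\eps_0G(s)/4)$ and outputs the center of the subcube containing
$s$. It is $(\eps_0/2)$-differentially private.

Subtracting a constant, assume that $\min G=G(s^*)=0$. By convexity,
$G((s+s^*)/2)\le G(s)/2$. A change of variables then gives
\[
\int\exp(-\eps_0G/8)\le2^m\int\exp(-\eps_0G/4),
\]
that is, $\E\exp(\eps_0G(s)/8)\le2^m$. By Markov's inequality,
$G(s)>14k/\eps_0$ has probability at most $2^m\exp(-7k/4)\le\exp(-k)$.
Moving to the center of a subcube increases $G$ by at most $1/2$.

Now draw $s$ using Theorem~\ref{thm:sample} with $\zeta=\eps_0/8$. Every
center is output with probability at least
$\pi\triangleq\lceil L\rceil^{-m}\exp(-L-1)$. Since $\log(1/\pi)$ is
polynomially bounded, polynomially many bits of precision suffice to
simulate the sampler within total variation distance $\eps_0\pi/16$. The
probability of every output is then within a factor $\exp(\pm\eps_0/4)$ of
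its ideal value. Both claims follow.
\end{proof}

\section{The Rounding Mechanism}

In this section we describe the mechanism and bound its error in terms of
a parameter that measures the cost of randomized rounding. We use the
abbreviations
\[
J\triangleq\lceil\log_2(2|\univ|)\rceil,\qquad
\ell\triangleq\lceil\log_2(2\eps n)\rceil,\qquad
\eps_0\triangleq\frac{\eps}{2\ell(J+1)}.
\]
Every call to $\EM$ has privacy parameter $\eps_0$.

Fix a map $\omega\mapsto b_\omega$ from $\{0,1\}^J$ onto
$\{\pm\one_e:e\in\univ\}$. For a binary string $\sigma$ of length at most
$J$, let
\[
P_\sigma\triangleq\conv\{b_\omega:\ \sigma\text{ is a prefix of }\omega\}.
\]
The empty string gives $B_1^\univ$, and a string of length $J$ gives a
single point. If $\sigma$ is shorter than $J$, then
\begin{equation}\label{eq:split}
P_\sigma=\bigcup_{s\in[0,1]}\bigl((1-s)P_{\sigma0}+sP_{\sigma1}\bigr).
\end{equation}

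The mechanism keeps a public estimate $y$ of $x$, together with numbers
$r$ and $t$ for which it aims to maintain $d_r(x-y)\le t$.
Algorithm~\ref{alg:round} proposes a correction to $y$, made of $k$ signed
records of weight $t/k$ each. Algorithm~\ref{alg:main} tests whether the
correction allows $t$ to be halved at the price of a small increase in
$r$. If not, it doubles its guess $\gamma$ of the cost of rounding. In
particular, the mechanism never has to compute $\LB(\eps n,A)$.

\begin{algorithm}[ht]
\caption{$\Round(y,t,r,\rho,k)$}\label{alg:round}
\begin{algorithmic}[1]
\REQUIRE \emph{(Public)} Vector $y\in\R^\univ$; reals $t,r,\rho>0$;
integer $k\ge1$.
\REQUIRE \emph{(Private)} Histogram $x$.
\STATE Let $\sigma_1,\ldots,\sigma_k$ be empty strings.
\FOR{$j=0,\ldots,J-1$}
\STATE Compute $s=\EM(G_j)$, where $G_j\colon[0,1]^k\to\R$ is
\[
G_j(s)\triangleq\min\Bigl\{d_{r+j\rho}\Bigl(x-y-\frac tk\sum_{i=1}^kp_i\Bigr):\
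p_i\in(1-s_i)P_{\sigma_i0}+s_iP_{\sigma_i1}\ \text{ for all }i\Bigr\}.
\]
\STATE Independently for each $i$, append to $\sigma_i$ a bit that equals
$1$ with probability $s_i$.
\ENDFOR
\ENSURE $v=\frac tk\sum_{i=1}^kb_{\sigma_i}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Rounding Mechanism $\rmech$}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE \emph{(Public)} Query matrix $A$; norm $\|\cdot\|$; size bound
$n$; privacy parameter $\eps$.
\REQUIRE \emph{(Private)} Histogram $x$ with $\|x\|_1\le n$.
\STATE Set $y=0$, $t=n$, and $r=\gamma=\Delta$.
\FOR{at most $2\ell$ passes}
\STATE Set $k=\lfloor\eps_0t/(128J)\rfloor$. If $k<4096\,\ell J^2$, leave
the loop.
\STATE Set $\rho=8\gamma Jt/k$ and compute $v=\Round(y,t,r,\rho,k)$.
\STATE Compute $s=\EM(H)$, where
$H(s)\triangleq|ts-d_{r+J\rho}(x-y-v)|$ for $s\in[0,1]$.
\STATE If $s\le3/8$, \emph{accept}: replace $(y,r,t)$ by
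$(y+v,\ r+J\rho,\ t/2)$. Otherwise \emph{reject}: double $\gamma$.
\ENDFOR
\ENSURE $Ay$ if $\|Ay\|\le2n\Delta$, and $0$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:priv}
The mechanism $\rmech$ is $\eps$-differentially private. It can be
implemented in time polynomial in $n$ and $|\univ|$, given an oracle for
$w\mapsto\|Aw\|$.
\end{lemma}
\begin{proof}
We check the hypotheses of Lemma~\ref{lm:em}. The pairs $(s_i,p_i)$
allowed in the definition of $G_j$ form the convex hull of
$\{0\}\times P_{\sigma_i0}$ and $\{1\}\times P_{\sigma_i1}$. So $G_j$ is a
partial minimum of a convex function over a convex set, and is convex.
Write $p_i=(1-s_i)p_i^0+s_ip_i^1$ with $p_i^a\in P_{\sigma_ia}$. If we
keep the $p_i^a$ fixed and change $s$ to $s'$, then $\frac tk\sum_ip_i$
moves by at most $2t\|s-s'\|_\infty$ in $\ell_1$. Hence $G_j$ is
$2t$-Lipschitz. Given the earlier outputs and coin flips, the feasible set
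does not depend on $x$, and the objective is $1$-Lipschitz in $x$ with
respect to $\ell_1$. So $G_j(s)$ changes by at most $1$ between neighbors.
The function $H$ is convex and $t$-Lipschitz, and it also changes by at
most $1$.

The database is used only in the calls to $\EM$, and every run makes at
most $2\ell(J+1)$ of them. Privacy follows from Lemma~\ref{lm:comp}.

The quantities $k$, $t$ and $1/\eps_0$ are polynomially bounded, so it
remains to evaluate $G_j$ and $H$. The value $G_j(s)$ is the minimum of
\[
\Bigl\|x-y-\frac tk\sum_i\bigl((1-s_i)p_i^0+s_ip_i^1\bigr)-w\Bigr\|_1
\]
over $p_i^a\in P_{\sigma_ia}$ and over $w$ with $\|Aw\|\le r+j\rho$.
Represent each $p_i^a$ by its coefficients in a simplex with at most $2^J$
vertices. We always have $\|y\|_1\le n+n/2+\cdots\le2n$, so the objective
is at most $4n$ at $w=0$, and we may add the constraint $\|w\|_1\le8n$.
Since $r\ge\Delta$, the vector $w$ now ranges over a convex body that lies
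between $B_1^\univ$ and $8nB_1^\univ$ and has a membership oracle. The
ellipsoid method~\cite[Chapter~4]{GLS} computes the minimum in time
polynomial in $n$, $|\univ|$, and the required number of bits. The
function $H$ is evaluated in the same way, with $w$ as the only variable.
\end{proof}

The error analysis uses the following property of the workload and the
norm.

\begin{definition}\label{def:adm}
A number $\Gamma\ge\Delta$ is \emph{admissible} if, for every integer
$1\le k\le\eps n$, every $\alpha\in(0,1)$, and all independent random
vectors $X_1,\ldots,X_k$ with values in $B_1^\univ$,
\[
\Pr\Bigl[d_{\Gamma/\alpha}\Bigl(\sum_{i=1}^k(X_i-\E X_i)\Bigr)>\alpha k\Bigr]
\le\exp(-\alpha^2k/8).
\]
\end{definition}

The number $2\eps n\Delta$ is always admissible, because
$\|A\sum_i(X_i-\E X_i)\|\le2k\Delta$. We first show that the proposed
correction is useful as soon as the guess $\gamma$ reaches an admissible
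value.

\begin{lemma}\label{lm:round}
Let $\Gamma$ be admissible. Suppose that a pass of
Algorithm~\ref{alg:main} calls $\Round$ at a time when $d_r(x-y)\le t$ and
$\gamma\ge\Gamma$. Then, with probability at least $1-3J\exp(-8\ell)$, the
returned vector satisfies $d_{r+J\rho}(x-y-v)\le t/4$.
\end{lemma}
\begin{proof}
Let $z=x-y$. At the time when the strings have length $j$, define
\[
\mu_j\triangleq\min\Bigl\{d_{r+j\rho}\Bigl(z-\frac tk\sum_ip_i\Bigr):\
p_i\in P_{\sigma_i}\ \text{ for all }i\Bigr\}.
\]
By assumption, $z=w+u$ with $\|Aw\|\le r$ and $\|u\|_1\le t$. Taking every
$p_i$ equal to $u/t$ shows that $\mu_0=0$. At the end of the loop,
$\mu_J=d_{r+J\rho}(z-v)$. So it suffices to prove that, conditioned on the
first $j$ iterations,
\begin{equation}\label{eq:step}
\mu_{j+1}\le\mu_j+\frac t{4J}
\end{equation}
holds except with probability $3\exp(-8\ell)$.

By \eqref{eq:split}, $\min G_j=\mu_j$. The choice of $k$ gives
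$16k/\eps_0\le t/(8J)$. By Lemma~\ref{lm:em}, except with probability
$2\exp(-k)$,
\begin{equation}\label{eq:select}
G_j(s)\le\mu_j+\frac t{8J}.
\end{equation}
Condition on $s$, and fix points $p_i=(1-s_i)p_i^0+s_ip_i^1$, with
$p_i^a\in P_{\sigma_ia}$, that attain the minimum in $G_j(s)$. These points
depend on $x$, but they are used only in the analysis, and they are fixed
before the new bits are drawn. Let $X_i=p_i^a$, where $a$ is the bit
appended to $\sigma_i$. The $X_i$ are independent, lie in $B_1^\univ$, and
have means $p_i$.

Apply Definition~\ref{def:adm} with $\alpha=1/(8J)$, noting that
$k\le\eps n$ and $\rho\ge(t/k)\Gamma/\alpha$. After scaling by $t/k$ we
get that, except with probability $\exp(-k/(512J^2))$,
\begin{equation}\label{eq:rounding}
d_\rho\Bigl(\frac tk\sum_i(p_i-X_i)\Bigr)\le\frac t{8J}.
\end{equation}
The $X_i$ are feasible in the definition of $\mu_{j+1}$. Hence, by
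\eqref{eq:dist},
\[
\mu_{j+1}\le d_{r+(j+1)\rho}\Bigl(z-\frac tk\sum_iX_i\Bigr)
\le G_j(s)+d_\rho\Bigl(\frac tk\sum_i(p_i-X_i)\Bigr).
\]
Now \eqref{eq:select} and \eqref{eq:rounding} give \eqref{eq:step}. Since
$k\ge4096\,\ell J^2$, the two failure probabilities add up to at most
$3\exp(-8\ell)$.
\end{proof}

We can now bound the error of the whole mechanism.

\begin{lemma}\label{lm:err}
If $\Gamma$ is admissible, then
$\err(\rmech,n,A)=O(\ell^2J^4)\cdot\Gamma/\eps$.
\end{lemma}
\begin{proof}
We may assume that $\Gamma\le2\eps n\Delta\le2^\ell\Delta$. Consider a
pass that calls $\Round$, and write $d=d_{r+J\rho}(x-y-v)$ for the
quantity it tests. Call the pass \emph{good} if both of the following
hold:
\begin{enumerate}
\item[(a)] the result $s$ of the test satisfies
$|ts-\min\{d,t\}|\le t/8$;
\item[(b)] if the hypotheses of Lemma~\ref{lm:round} hold at the start of
the pass, then $d\le t/4$.
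\end{enumerate}
Since $H(s)-\min H=|ts-\min\{d,t\}|$ and $16k/\eps_0\le t/8$,
Lemma~\ref{lm:em} shows that (a) fails with probability at most
$2\exp(-k)\le2\exp(-8\ell)$. Lemma~\ref{lm:round} bounds the probability
that (b) fails. If $\Round$ is called at all, then
$J\le k\le\eps n\le2^\ell$. So the probability that some pass is not good
is at most
\begin{equation}\label{eq:fail}
2\ell(3J+2)\exp(-8\ell)\le10\,\ell\,2^\ell\exp(-8\ell)\le4^{-\ell}
\le(\eps n)^{-2}.
\end{equation}

Suppose that all passes are good. By (a), acceptance implies $d\le t/2$,
and $d\le t/4$ implies acceptance. The first implication shows that the
inequality $d_r(x-y)\le t$, which is true initially, is true throughout.
The second, together with (b), shows that a rejection can occur only when
$\gamma<\Gamma$. Thus there are at most $\ell$ rejections, and
$\gamma\le2\Gamma$ at all times.

After $\ell$ acceptances we would have $t\le1/(2\eps)$, and so $k=0$.
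Hence there are at most $\ell$ acceptances, and exactly $\ell$ if all
$2\ell$ passes are completed. In either case the final value of $t$
satisfies $\lfloor\eps_0t/(128J)\rfloor<4096\,\ell J^2$, which means that
\[
t<2^{19}\,\ell J^3/\eps_0 .
\]
In every call to $\Round$ we have $t/k\le256J/\eps_0$. Each acceptance
therefore increases $r$ by
$J\rho=8\gamma J^2t/k\le2^{12}\,\Gamma J^3/\eps_0$. Using \eqref{eq:dist}
and $\Delta\le\Gamma$, we conclude that at the end
\[
\|Ax-Ay\|\le r+\Delta t=O(\ell J^3)\cdot\Gamma/\eps_0
=O(\ell^2J^4)\cdot\Gamma/\eps .
\]

Finally, $\|Ax\|\le n\Delta$. So replacing $Ay$ by $0$ when
$\|Ay\|>2n\Delta$ can only decrease the error, and it ensures that the
error never exceeds $3n\Delta$. By \eqref{eq:fail}, the runs in which some
pass is not good contribute at most $9\Delta^2/\eps^2$ to the expected
squared error.
\end{proof}

\section{Optimality of the Rounding Mechanism}

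We now prove the precise form of Theorem~\ref{thm:informal}.

\begin{theorem}\label{thm:main}
Let $0<\eps\le1$, $0\le\delta\le\eps/10$, and $n\ge1/\eps$. For every
query matrix $A\in\R^{\quer\times\univ}$ and every norm on $\R^\quer$, the
mechanism $\rmech$ is $\eps$-differentially private and satisfies
\begin{align*}
\err(\rmech,n,A)
&=O\bigl(\log^2(2\eps n)\,\log^4(2|\univ|)\bigr)\cdot\frac1\eps\LB(\eps n,A)\\
&=O\bigl(\log^2(2\eps n)\,\log^4(2|\univ|)\bigr)\cdot\opt_{\eps,\delta}(n,A).
\end{align*}
Given an oracle for $w\mapsto\|Aw\|$, it runs in time polynomial in $n$
and $|\univ|$.
\end{theorem}

In view of Lemma~\ref{lm:err}, our task is to show that a constant
multiple of $\LB(\eps n,A)$ is admissible. We first replace the residual
distance by a seminorm, and then bound the Gaussian averages of that
seminorm.

\subsection{An Auxiliary Seminorm}

For $\beta>0$ and $z\in\R^\univ$, define
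\[
N_\beta(z)\triangleq\min_{w\in\R^\univ}
\Bigl(\|z-w\|_1+\frac1\beta\|Aw\|\Bigr).
\]
This is the $K$-functional of interpolation theory for the pair
$\|\cdot\|_1$ and $\|A\cdot\|$. The minimum is attained, and $N_\beta$ is
a seminorm because it is the infimal convolution of two seminorms.

\begin{lemma}\label{lm:seminorm}
The seminorm $N_\beta$ has the following properties.
\begin{enumerate}
\item[(i)] $N_\beta(z)\le\|z\|_1$ and $N_\beta(z)\le\|Az\|/\beta$.
\item[(ii)] If $N_\beta(z)\le b$, then $d_{\beta b}(z)\le b$.
\item[(iii)] There is a set $\Theta=-\Theta\subseteq[-1,1]^\univ$ such
that $N_\beta(z)=\max_{\theta\in\Theta}\langle\theta,z\rangle$ for all $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), take $w=0$ and $w=z$. For (ii), the minimizing $w$ has
$\|z-w\|_1\le b$ and $\|Aw\|\le\beta b$. For (iii), recall that a seminorm
is the maximum of the linear functionals it dominates. By (i), these
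functionals have coefficients in $[-1,1]$.
\end{proof}

\subsection{Shattering and Gaussian Averages}

Let $T\subseteq[-1,1]^k$ and $\tau>0$. A set $I\subseteq\{1,\ldots,k\}$ is
\emph{$\tau$-shattered} by $T$ if there is an $h\in\R^I$ with the
following property: for every $\chi\in\{-1,1\}^I$, some $\theta\in T$ has
$\chi_i(\theta_i-h_i)\ge\tau$ for all $i\in I$. Let $\vc(T,\tau)$ be the
largest size of such a set. Below, $g_1,\ldots,g_k$ are independent
standard Gaussian random variables. Mendelson and Vershynin obtained the
next theorem by combining their entropy bound with Dudley's inequality.

\begin{theorem}[\cite{MV}]\label{thm:mv}
There is an absolute constant $C_0$ such that every nonempty
$T\subseteq[-1,1]^k$ satisfies
\[
\E\sup_{\theta\in T}\sum_{i=1}^kg_i\theta_i\le
C_0\sqrt k\int_0^1\sqrt{\vc(T,\tau)\ln(2/\tau)}\,d\tau .
\]
\end{theorem}

In our setting a shattered set is a set on which reconstruction is
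possible, so its size is controlled by the lower bound.

\begin{lemma}\label{lm:gauss}
There is an absolute constant $C_1\ge1$ such that, for all $\beta>0$ and
all $p_1,\ldots,p_k\in B_1^\univ$,
\[
\E\,N_\beta\Bigl(\sum_{i=1}^kg_ip_i\Bigr)\le C_1\sqrt{k\,\LB(k,A)/\beta}.
\]
\end{lemma}
\begin{proof}
The left hand side is convex and even in each $p_i$. We may therefore
assume that $p_i=\one_{e_i}$ for some elements $e_1,\ldots,e_k$, not
necessarily distinct. With $\Theta$ as in Lemma~\ref{lm:seminorm}, let
$T=\{(\theta_{e_1},\ldots,\theta_{e_k}):\theta\in\Theta\}$. The expectation
we need to bound is the one in Theorem~\ref{thm:mv}.

Suppose that a nonempty set $I$ is $\tau$-shattered by $T$, and let
$c\in\R^I$. Choose signs $\chi$ with $\chi_ic_i=|c_i|$, and let
$\theta,\theta'\in\Theta$ realize the patterns $\chi$ and $-\chi$. For
$v=\sum_{i\in I}c_i\one_{e_i}$, Lemma~\ref{lm:seminorm} gives
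\[
\frac1\beta\|Av\|\ge N_\beta(v)\ge\frac12\langle\theta-\theta',v\rangle
\ge\tau\sum_{i\in I}|c_i|.
\]
In particular $v\ne0$ whenever $c\ne0$, so the elements $e_i$ with
$i\in I$ are distinct. They form a set $S$ with $|S|=|I|\le k$ and
$\lambda(S)\ge\beta\tau$. It follows that
\[
\vc(T,\tau)\le\frac{\LB(k,A)}{\beta\tau}.
\]
The lemma now follows from Theorem~\ref{thm:mv}, since
$\int_0^1\sqrt{\ln(2/\tau)/\tau}\,d\tau$ is finite.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Privacy and running time were established in Lemma~\ref{lm:priv}. Let
$\Lambda=\LB(\eps n,A)$. We claim that $\Gamma=36C_1^2\Lambda$ is
admissible. Clearly $\Gamma\ge\Delta$. Let $k$, $\alpha$, and
$X_1,\ldots,X_k$ be as in Definition~\ref{def:adm}, and set
\[
Z=\sum_{i=1}^k(X_i-\E X_i),\qquad\beta=\frac{\Gamma}{\alpha^2k}.
\]

Let $X_i'$ be independent copies of the $X_i$, and let $\xi_i$ be
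independent uniform signs. By Jensen's inequality and the symmetry of
$X_i-X_i'$,
\[
\E N_\beta(Z)\le\E N_\beta\Bigl(\sum_i\xi_i(X_i-X_i')\Bigr)
\le2\,\E N_\beta\Bigl(\sum_i\xi_iX_i\Bigr)
\le2\sqrt{\pi/2}\;\E N_\beta\Bigl(\sum_ig_iX_i\Bigr).
\]
The last step is Jensen's inequality again, since $g_i$ is distributed as
$\xi_i|g_i|$ and $\E|g_i|=\sqrt{2/\pi}$. Apply Lemma~\ref{lm:gauss}
conditionally on the $X_i$. As $\LB(k,A)\le\Lambda$ and
$2\sqrt{\pi/2}<3$, we get
\[
\E N_\beta(Z)\le3C_1\sqrt{k\Lambda/\beta}=\alpha k/2 .
\]

By Lemma~\ref{lm:seminorm}(i), changing one $X_i$ changes $N_\beta(Z)$ by
at most $2$. The bounded differences inequality~\cite{McD} gives
\[
\Pr[N_\beta(Z)>\alpha k]\le\exp\Bigl(-\frac{2(\alpha k/2)^2}{4k}\Bigr)
=\exp(-\alpha^2k/8).
\]
When $N_\beta(Z)\le\alpha k$, Lemma~\ref{lm:seminorm}(ii) yields
$d_{\Gamma/\alpha}(Z)\le\alpha k$, because $\beta\alpha k=\Gamma/\alpha$.
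This proves the claim.

The first error bound in the theorem now follows from Lemma~\ref{lm:err},
and the second from Lemma~\ref{lm:lb}.
\end{proof}

\section{Conclusion}

Nearly optimal error for linear queries can be achieved efficiently, with
pure privacy, in any norm that can be evaluated efficiently. We do not
know the best ratio attainable in polynomial time. Point queries show that
the exponent of $\log|\univ|$ in Theorem~\ref{thm:main} cannot be lowered
below one. Our exponent is four because the privacy cost, the selection
loss, and the rounding error all accumulate over the $J$ bits. It would
also be interesting to know whether an efficient mechanism can avoid the
dependence on $|\univ|$ in every norm when it is compared with mechanisms
that have the same privacy parameters.

\end{document}
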